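\documentclass[11pt]{article}
\usepackage{amsfonts,amssymb,amsthm,amsmath}
\usepackage{a4wide}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\peq}{\stackrel{+}{=}}
\newcommand{\pleq}{\stackrel{+}{\leq}}
\newcommand{\pgeq}{\stackrel{+}{\geq}}

\theoremstyle{plain}
\newtheorem{Def}{Definition}
\newtheorem{Lem}{Lemma}
\newtheorem{Thm}{Theorem}

\begin{document}

\title{A short proof of the algorithmic dependence induced by\\ approximate additive noise models}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Janzing and Steudel proved that if a distribution on $\Z_m^2$ is close to an additive noise model from $X$ to $Y$, then the backward conditional $P(X|Y)$ contains almost all the algorithmic information needed to describe $P(Y)$ at a given precision. Their proof inverts a second-order difference operator and compares the distribution with an auxiliary exact model.

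Here we obtain the theorem from one telescoping sum, by comparing points that have the same noise value. The only result we quote is the additivity of Kolmogorov complexity. The argument works under a weaker hypothesis than the original one, and it lowers the loss of $m+2\log m$ bits to $4\log m$.
\end{abstract}

\section{Additive noise and the backward conditional}

The joint distribution of two variables can carry evidence about which of them is the cause. Hoyer et al.~\cite{Hoyer} proposed to decide in favor of $X\rightarrow Y$ when a model of the following kind exists in this direction only. Peters et al.~\cite{Peters} developed the method for discrete and cyclic variables.

\begin{Def}[additive noise model]${}$\\
Let $X$ and $Y$ take values in $\R$ or in $\Z_m$. A function $f$ defines an additive noise model from $X$ to $Y$ if the residual $E:=Y-f(X)$ is independent of $X$, that is, if
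\begin{equation}\label{anm}
p(x,y)=p_X(x)\,p_E(y-f(x))\,.
\end{equation}
\end{Def}

Janzing and Steudel \cite{JS} justified this rule by the postulate that the distribution of a cause and the conditional of its effect are algorithmically independent \cite{LD,JSch}. They showed that eq.~(\ref{anm}) makes $p_Y$ and $p_{X|Y}$ dependent unless $p_Y$ is simple, which speaks against $Y\rightarrow X$. Their main result, Theorem~3 of \cite{JS}, needs eq.~(\ref{anm}) only approximately. It concerns a prime $m$, a computable distribution on $\Z_m^2$ with $p(x,y)\geq\beta>0$, and a non-constant $f$. In notation recalled below, it states that
\begin{equation}\label{old}
I(X:E)\leq\frac{\beta}{2}\left(\frac{\epsilon\beta}{4m^3}\right)^2
\quad\Longrightarrow\quad
I(p_Y:p_{X|Y})\pgeq K_\epsilon(p_Y)-2\log m-m-2K(\epsilon)\,.
\end{equation}

The proof in \cite{JS} expresses the {\it second} differences of $\log p_Y$ through $p_{X|Y}$ and bounds the inverse of the second-difference operator by its eigenvalues. It then introduces an auxiliary exact model, whose marginal and conditionals are compared with those of $p$ via the chain rule for relative entropy and Pinsker's inequality. The later account \cite{JCS} also argues from the second-order equation, and we know of no other proof of (\ref{old}).

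We keep the plan of \cite{JS}, which is to reconstruct $p_Y$ from $p_{X|Y}$ and one increment $\delta=f(x_0+1)-f(x_0)$, and then to round. The simplification comes from using {\it first} differences. The points $(x_0,y)$ and $(x_0+1,y+\delta)$ have the same residual, so eq.~(\ref{anm}) gives
\begin{equation}\label{ratio}
\frac{p(y+\delta)}{p(y)}=\frac{p_X(x_0+1)}{p_X(x_0)}\cdot\frac{p(x_0|y)}{p(x_0+1|y+\delta)}\,.
\end{equation}
The first factor on the right is unknown, but there is no need to remove it by a second difference. It is fixed by the fact that the left hand sides multiply to one around the cycle. If eq.~(\ref{ratio}) holds only approximately, the logarithmic errors just add up over at most $m$ steps. Thus no operator has to be inverted, and no marginal or conditional of an auxiliary model has to be estimated.

Section~\ref{AIT} fixes the notation. Section~\ref{Exact} carries out the reconstruction and settles exact models, and Section~\ref{Approx} proves a stronger form of (\ref{old}). Section~\ref{Cont}, which is not needed for the main result, discusses real-valued variables.

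\section{Algorithmic information shared by two distributions}\label{AIT}

We write $K$ for prefix Kolmogorov complexity and $s^*$ for a shortest program for the string $s$. A plus sign above a relation allows an additive constant that depends only on the universal machine. The symbols $\log$ and $\ln$ denote the binary and the natural logarithm. Relative entropy $D$ and statistical mutual information $I(X:E)$ are measured in bits; the proofs also cover the case where they are measured in nats.

We use the additivity of complexity (\cite[Theorem~3.9.1]{LV}, \cite[eq.~(II.1)]{GTV}): for all strings $s,t$,
\begin{equation}\label{add}
K(s,t)\peq K(t)+K(s|t^*)\,.
\end{equation}
It shows that the algorithmic mutual information $I(s:t):=K(s)-K(s|t^*)$ equals $K(s)+K(t)-K(s,t)$ up to a constant. The following consequence is well known. It plays the role of Lemma~3 in \cite{JS}.

\begin{Lem}[common information]${}$\\ \label{common}
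All strings $s,t,w$ satisfy $I(s:t)\pgeq K(w)-K(w|s)-K(w|t)$.
\end{Lem}

\noindent
Proof: Describe $w$ first and apply eq.~(\ref{add}) twice:
\begin{align*}
K(s,t)&\pleq K(w)+K(s|w^*)+K(t|w^*)\peq K(s,w)+K(t,w)-K(w)\\
&\pleq K(s)+K(w|s)+K(t)+K(w|t)-K(w)\,.\qquad\Box
\end{align*}

\begin{Def}[complexity of computable distributions]${}$\\
A code for a finite table $P$ of real numbers is the text of an algorithm that outputs the size of $P$ and its entries to any requested precision. We let $K(P)$ and $K(P|z)$ be the minima of $K(s)$ and $K(s|z)$ over all codes $s$ for $P$. We fix an optimal code $s$, meaning that $K(s)=K(P)$, and put $P^*:=s^*$. As in \cite{JS},
\[
I(P:Q):=K(P)-K(P|Q^*)\,,\qquad K_\epsilon(p):=\min\{K(r|\epsilon)\,:\,D(p||r)<\epsilon\}\,,
\]
where $r$ runs over the computable distributions.
\end{Def}

If $s$ and $t$ are the optimal codes for $P$ and $Q$, then $K(P|Q^*)\leq K(s|t^*)$, and therefore
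\begin{equation}\label{codes}
I(P:Q)\geq I(s:t)\,.
\end{equation}
Since $K(P,Q)\pleq K(Q)+K(P|Q^*)$, our lower bounds on $I(P:Q)$ also hold for the symmetric expression $K(P)+K(Q)-K(P,Q)$.

\section{Recovering the marginal by a telescoping sum}\label{Exact}

In this section and the next, $m$ is prime, $p(x,y)$ is a computable and strictly positive distribution on $\Z_m^2$, the function $f:\Z_m\rightarrow\Z_m$ is non-constant, and $E:=Y-f(X)$. We measure the failure of eq.~(\ref{anm}) by
\[
\lambda(x,y):=\ln\frac{p_X(x)\,p_E(y-f(x))}{p(x,y)}\,.
\]
Choose $x_0$ with $\delta:=f(x_0+1)-f(x_0)\neq0$. Because $m$ is prime, the multiples $j\delta$ with $0\leq j<m$ list every element of $\Z_m$ once. We may thus define three functions on $\Z_m$ by
\[
u(y):=\ln\frac{p_Y(y)}{p_Y(0)}\,,\qquad
g(y):=\ln\frac{p(x_0|y)}{p(x_0+1|y+\delta)}\,,\qquad
v(j\delta):=\sum_{i=0}^{j-1}\big(g(i\delta)-\bar g\big)\,,
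\]
where $\bar g$ is the arithmetic mean of $g$. Here $u$ is computed from $p_Y$, whereas $v$ is computed from $p_{X|Y}$, $x_0$ and $\delta$. Both vanish at $0$.

\begin{Lem}[reconstruction of the marginal]${}$\\ \label{rec}
If $|\lambda(x,y)|\leq\eta$ for all $x,y$, then $|u(y)-v(y)|\leq4m\eta$ for all $y$.
\end{Lem}

\noindent
Proof: Let $c:=\ln p_X(x_0+1)-\ln p_X(x_0)$. The factor $p_E$ has the same argument at $(x_0,y)$ and at $(x_0+1,y+\delta)$. Writing $p(x,y)=p(x|y)p_Y(y)$, we therefore get
\[
u(y+\delta)-u(y)-g(y)-c=\lambda(x_0,y)-\lambda(x_0+1,y+\delta)\in[-2\eta,2\eta]\,.
\]
Averaging over $y$ cancels the terms with $u$ and leaves $|\bar g+c|\leq2\eta$. Hence
\[
\big|u(y+\delta)-u(y)-(g(y)-\bar g)\big|\leq4\eta\,.
\]
Summing over $y=0,\delta,\dots,(j-1)\delta$ gives $|u(j\delta)-v(j\delta)|\leq4j\eta$. $\Box$

\vspace{0.3cm}
\noindent
The case $\eta=0$ yields Theorem~2 of \cite{JS}:

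\begin{Thm}[exact models]${}$\\ \label{exact}
If $X$ and $E$ are independent, then $I(p_Y:p_{X|Y})\pgeq K(p_Y)-2\log m$.
\end{Thm}

\noindent
Proof: We have $u=v$, so $p_Y$ is the normalization of $e^v$. Given a code for $p_{X|Y}$, we thus obtain a code for $p_Y$ from the $\lceil2\log m\rceil$ bits of $(x_0,\delta)$. $\Box$

\section{Models with almost independent noise}\label{Approx}

When $u$ and $v$ are merely close, we round them to one common string and apply Lemma~\ref{common}. A fixed grid may separate two close numbers, so we shift the grid. This device is due to Saks and Zhou \cite{SZ}, and we use it in the pigeonhole form of Hoza and Klivans \cite{HK}.

\begin{Thm}[approximate models]${}$\\ \label{main}
Let $p(x,y)\geq\beta>0$ for all $x,y$, and let $\epsilon>0$ be computable. If
\begin{equation}\label{hyp}
I(X:E)\leq\frac{\beta}{3}\left(\frac{\epsilon}{24m^2}\right)^2\,,
\end{equation}
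then
\[
I(p_Y:p_{X|Y})\pgeq K_\epsilon(p_Y)-4\log m-2K(\epsilon)\,.
\]
\end{Thm}

\noindent
Proof: If $\epsilon>\log m$, the uniform distribution shows that $K_\epsilon(p_Y)\pleq2\log m$, and the claim is trivial. So we may assume that $\eta:=\epsilon/(24m^2)$ is less than $1$.

\vspace{0.2cm}
\noindent
{\it The vectors $u$ and $v$ are close.} We have $\sum_{x,y}p(x,y)e^{\lambda(x,y)}=1$. As in the usual proof of Gibbs' inequality, this gives
\[
\sum_{x,y}p(x,y)\left(e^{\lambda(x,y)}-1-\lambda(x,y)\right)=I(X:E)\ln2\leq\beta\eta^2/3\,.
\]
For every real $\lambda$ we have\footnote{For $\lambda\geq-1$, the left side is at least $\lambda^2/2+\lambda^3/6\geq\lambda^2/3$. For $\lambda\leq-1$, it is decreasing and hence at least $1/e$.} $e^\lambda-1-\lambda\geq\min(\lambda^2,1)/3$. All summands are thus non-negative, so each is at most $\beta\eta^2/3$, and $|\lambda(x,y)|\leq\eta$ follows. With $h:=\epsilon/(3m)$, Lemma~\ref{rec} gives $|u(y)-v(y)|\leq h/2$ for all $y$.

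\vspace{0.2cm}
\noindent
{\it They round to a common string.} Let $s,t,z$ be the optimal codes for $p_Y$, $p_{X|Y}$ and $\epsilon$. Fixed algorithms compute integers $a_y$ from $(s,z)$ and integers $b_y$ from $(t,z,x_0,\delta)$ such that
\[
|a_y-u(y)/h|\leq2/3\,,\qquad|b_y-v(y)/h|\leq2/3\,;
\]
they approximate to within $1/6$ and take a nearest integer. Then $a_0=b_0=0$ and $|a_y-b_y|<2$. For $k\in\{0,\dots,m-1\}$, the equation
\[
\left\lfloor\frac{a_y+k}{m}\right\rfloor=\left\lfloor\frac{b_y+k}{m}\right\rfloor
\]
therefore fails only if $a_y\neq b_y$ and $m$ divides $\max(a_y,b_y)+k$. Each of the $m-1$ values $y\neq0$ excludes at most one $k$, so some $k$ satisfies the equation for all $y$. Call the common values $n_y$, and put $w:=(z,n_0,\dots,n_{m-1})$. We can compute $w$ from $(s,z,k)$ and also from $(t,z,x_0,\delta,k)$. Hence
\begin{equation}\label{cost}
K(w|s)\pleq K(\epsilon)+\log m\,,\qquad K(w|t)\pleq K(\epsilon)+3\log m\,.
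\end{equation}

\vspace{0.2cm}
\noindent
{\it This string describes $p_Y$.} From $|mn_y-a_y|\leq m-1$ we get $|\epsilon n_y/3-u(y)|\leq mh=\epsilon/3$. So the weights $e^{\epsilon n_y/3}$ and $e^{u(y)}$ agree up to a factor $e^{\epsilon/3}$, and the same is true of their sums. The distribution $r(y)\propto e^{\epsilon n_y/3}$ therefore satisfies $p_Y(y)/r(y)\leq e^{2\epsilon/3}<2^\epsilon$, which implies $D(p_Y||r)<\epsilon$. As $w$ provides a code for $r$, we have $K(w)\pgeq K_\epsilon(p_Y)$. Now ineq.~(\ref{codes}), Lemma~\ref{common} and ineqs.~(\ref{cost}) give
\[
I(p_Y:p_{X|Y})\pgeq K(w)-K(w|s)-K(w|t)\pgeq K_\epsilon(p_Y)-4\log m-2K(\epsilon)\,.\qquad\Box
\]

\vspace{0.2cm}
Theorem~\ref{main} contains statement (\ref{old}) for all $m$, $\beta$ and $\epsilon$. Indeed, $\beta\leq m^{-2}$ and $m\geq2$ imply
\[
\frac{\beta}{2}\left(\frac{\epsilon\beta}{4m^3}\right)^2\leq\frac{\beta\epsilon^2}{32m^{10}}\leq\frac{\beta\epsilon^2}{2048m^4}\leq\frac{\beta\epsilon^2}{1728m^4}=\frac{\beta}{3}\left(\frac{\epsilon}{24m^2}\right)^2\,,
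\]
so the hypothesis of (\ref{old}) implies ineq.~(\ref{hyp}). Its conclusion then follows from $2\log m\leq m+1$.

\section{The same idea for real-valued variables}\label{Cont}

Theorem~1 of \cite{JS} is a counterpart of Theorem~\ref{exact} for densities. With $\psi:=\ln p_Y$ and computable points $x_0,y_0$, where $f'(x_0)\neq0$ is understood, it reads
\begin{equation}\label{contbound}
I(p_Y:p_{X|Y})\pgeq K(p_Y)-K(y_0,\psi'(y_0))-K(x_0,f'(x_0))\,.
\end{equation}
First derivatives suffice here as well. The infinitesimal form of eq.~(\ref{ratio}) is eq.~(\ref{first}) below. It is a special case of the continuity equation of Xi et al.~\cite{Xi}, who also follow curves of constant noise, and its derivative in $y$ is the differential equation of \cite{JS}.

\begin{Lem}[reconstruction of a density]${}$\\ \label{dens}
Let $p(x,y)$ be a strictly positive, continuously differentiable density of the form (\ref{anm}). Suppose that $\gamma:=f'(x_0)$ and $\psi'(y_0)$ exist and that $\gamma\neq0$. Put $L(x,y):=\ln p(x|y)$ and
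$c:=\partial_xL(x_0,y_0)+\gamma\,\partial_yL(x_0,y_0)+\gamma\,\psi'(y_0)$. Then
\[
p_Y(y)\propto\frac{1}{p(x_0|y)}\exp\left(\frac1\gamma\int_{y_0}^y\big(c-\partial_xL(x_0,y')\big)\,dy'\right).
\]
\end{Lem}

\noindent
Proof: By eq.~(\ref{anm}), the difference $\ln p(x,y+f(x)-f(x_0))-\ln p(x_0,y)$ does not depend on $y$. Neither does its derivative at $x=x_0$. Evaluating this derivative at $y=y_0$ shows that
\begin{equation}\label{first}
\partial_xL(x_0,y)+\gamma\,\partial_y\ln p(x_0,y)=c\qquad\mbox{for all }y\,.
\end{equation}
Integrate in $y$ and use $p_Y(y)=p(x_0,y)/p(x_0|y)$. $\Box$

\vspace{0.3cm}
Thus one fixed formula produces $p_Y$ from $p_{X|Y}$ and the pairs $(x_0,f'(x_0))$ and $(y_0,\psi'(y_0))$. This gives ineq.~(\ref{contbound}) under the convention, used tacitly in \cite{JS}, that differentiating, integrating and normalizing a described function costs a constant number of bits.

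Some convention of this kind is necessary: if descriptions are literally programs that evaluate the densities, ineq.~(\ref{contbound}) is false. To see this, let $T_1,\dots,T_N$ be the running times of the halting programs of length at most $n$. Let $X$ have the standard normal density $\varphi$, let $f(x)=x$, and let $p_E$ be the equally weighted mixture of the $2N+1$ unit-variance Gaussians with means $0,\pm T_1,\dots,\pm T_N$.

The functions $F:=(2N+1)p_E$ and $G:=(2N+1)p_Y$ are computable from $n$, because the programs still running at time $T>|y|$ contribute at most $2^{n+2}e^{-(T-|y|)^2/4}$ to their values at $y$. The same then holds for $p(x|y)=\varphi(x)F(y-x)/G(y)$, so the left side of ineq.~(\ref{contbound}) is $O(\log n)$. On the other hand, from $n$ and $p_Y$ we can compute $2N+1=G(0)/p_Y(0)$, then all halting programs of length at most $n$, and then a string of complexity greater than $n$. Hence $K(p_Y)\geq n-O(\log n)$. For $x_0=y_0=0$ we have $f'(0)=1$ and $\psi'(0)=0$, so the right side is at least $n-O(\log n)$.

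Theorems~\ref{exact} and~\ref{main} involve only finite sums and need no such convention.

\section{Conclusions}

Under an additive noise model on $\Z_m$, the backward conditional reveals the increments of $\ln p_Y$ along a cycle up to a common constant, and closing the cycle determines that constant. This is why $p_Y$ and $p_{X|Y}$ share algorithmic information. Since the reconstruction is a plain sum, its stability follows from the triangle inequality, and exact and approximate models are covered by the same lemma. The justification of additive-noise-based causal discovery by Janzing and Steudel thereby extends from a residual dependence of order $\beta^3\epsilon^2/m^6$ to one of order $\beta\epsilon^2/m^4$, with a loss that is only logarithmic in $m$.

\end{document}
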